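# Calibration of projected residual processes along predicted random effects under an unknown error law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordering the residuals of a linear mixed model by predicted random effects can expose departures that the fixed prediction hides. For nested or crossed factors, the available calibrations of this test assume Gaussian errors. We remove that assumption. The errors are independent with a common unknown law that has finite moments, and the random effects are arbitrary. Groups may be small, the number of effects may be proportional to the sample size, and the data need contain no independent units. The mean and the covariance of the residual path depend on the error law through one function, which the projected residuals estimate at the parametric rate. With smooth band-limited weights, this gives simulated paths that carry the right drift and a test of asymptotically exact level. The correction is needed: with three visits and a random slope, Gaussian calibration rejects a true model with probability tending to one under every non-Gaussian law with finite moments. Under Gaussian errors it costs no local power when the number of effects is of smaller order than the sample size.

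## 1 Introduction

A study with three visits per subject is often analysed with a random intercept and a random slope. To check the model, one can sort the residuals by predictions that include the subject effects, add them up, and compare this *primary process* with simulated *secondary processes*. Gaussian errors make the residuals independent of the ordering. Other errors do not, and the primary path then drifts although the model is correct. Reserving some visits for the ordering does not help, because two visits leave no residual.

Cumulative residual tests go back to Su and Wei (1991), Stute (1997) and Lin et al. (2002). Pan and Lin (2005) and Peterlin et al. (2023) treat mixed models with independent groups. For nested and crossed factors, Peterlin (2026a) projects the residuals off all fixed and random design columns. He calibrates the fixed-prediction ordering for independent errors, and orderings that include random effects for Gaussian errors. Peterlin (2026b) makes the Gaussian calibration exact by rotations. The first of these papers notes that centred secondary processes cannot follow the drift. It leaves open how to calibrate an ordering by crossed random slopes when the errors are not Gaussian.

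The same obstacle affects the test of Tukey (1949) and its extension by Milliken and Graybill (1970) when parameters are numerous. Anatolyev and Sølvsten (2023) test many linear restrictions without normality, and Huang et al. (2026) apply their test to two-way models. There the restrictions are given by the design and not by estimated effects.

We solve the open problem for smooth band-limited weights. Section 2 constructs the test, and the results are as follows.

1. *Calibration* (Section 3). After an estimated drift is subtracted, the primary and secondary processes have the same Gaussian limit (Theorem 2), and the test has asymptotically exact level (Corollary 3). Group sizes are unrestricted, and the fitted parameters need no rate of convergence.
2. *Gaussian draws* (Section 4). With small groups their size can tend to one under every non-Gaussian law (Proposition 4). With Gaussian errors and $o(n)$ effects, the two tests have the same local power (Proposition 5).
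3. *Detection* (Section 5). The test is consistent whenever a skewness-corrected Tukey statistic shows a signal (Proposition 6).

Several ingredients are borrowed. Our estimator of the error law is a ratio of the type of Kotlarski (1967) and Li and Vuong (1998); Arellano and Bonhomme (2012) identify error laws in a related way in panels of independent units. A leave-one-out residual serves as the second measurement, as in the variance estimator of Kline et al. (2020). Fourier weights come from Bierens (1982), and Fourier bias corrections from Stefanski (1989). The limit theorem uses Stein's method in the form of Tikhomirov (1980), with coordinate perturbations as in Chatterjee (2008). The new part is an exact formula for the covariance of the corrected process, with operator-norm bounds that take the place of independent units.

## 2 Model, processes and tests

### 2.1 The model

Let $X$ be the $n\times p$ fixed design, which includes an intercept. Let $Z=[Z_1,\dots,Z_L]$ hold the designs of $L$ nested or crossed factors. Write $R$ for the orthogonal projection onto $\operatorname{col}[X,Z]^\perp$ and $r$ for its rank. For working covariances $D_l$ and a set $S$ of factors, put
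$$
C_S=\sum_{l\in S}Z_l(I\otimes D_l)Z_l^{\mathsf T},\qquad V=I+C_{\{1,\dots,L\}},\qquad H=C_SV^{-1}.
$$
Then $R\mathbf 1=0$ and $RH^{\mathsf T}=0$.

We condition on the design and on the realised random effects. Thus $y=\mu+\epsilon$, with $\mu$ deterministic and $\epsilon_1,\dots,\epsilon_n$ independent and identically distributed (iid). The hypothesis is
$$H_0:\ R\mu=0 .$$

The parameter $\theta$ collects $\beta$ and smooth coordinates for the $D_l$. The marginal residuals and the ordering values are
$$
e(\theta)=y-X\beta,\qquad y^S(\theta)=X\beta+H(\theta)e(\theta).
$$
At the fitted value $\hat\theta$ we write $\hat e$, $\hat y$ and $\hat H$.

### 2.2 The projected processes

The density $\varrho(z)=\frac{3}{8\pi}\{\sin(z/4)/(z/4)\}^4$ has a characteristic function $\chi$ that is positive on $(-1,1)$ and zero elsewhere. For a scale $\lambda>0$ we use the smooth decreasing weight $\sigma_\lambda(x)=\int_{\lambda x}^\infty\varrho$. The primary process is
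$$
\hat W(t)=n^{-1/2}\sum_i\sigma_\lambda(\hat y_i-t)(Ry)_i,\qquad t\in\mathbb R .
$$
It differs from the process $O_S$ of Peterlin (2026a) in the shape of the weight and by the factor $\tilde\sigma=\|Ry\|/\sqrt r$.

The residuals sum to zero, so Fourier inversion gives $\hat W=\mathcal JF$, where
$$
F(u)=n^{-1/2}\sum_ie^{\mathrm iu\hat y_i}(Ry)_i,\qquad
\mathcal Jg(t)=\operatorname{Re}\frac{\mathrm i}{2\pi}\int_{-\lambda}^{\lambda}\chi(u/\lambda)\,e^{-\mathrm iut}\,\frac{g(u)-g(0)}{u}\,du .
$$
The map $\mathcal J$ is bounded from $C^1[-\lambda,\lambda]$ to $C_0(\mathbb R)$. It is injective on functions with $g(0)=0$ and $g(-u)=\overline{g(u)}$.

### 2.3 Secondary processes

Fix $s_0$ with $\lambda|H_{ik}|\le s_0$ for all $i,k$. Suppose that $\varphi(s)=\mathrm Ee^{\mathrm is\epsilon_1}$ has no zero in $[-2s_0,2s_0]$, and define there
$$\psi(s)=\mathrm E[\epsilon_1e^{\mathrm is\epsilon_1}]/\varphi(s).$$
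For a function $f$ on this interval and matrices $A,A'$ with entries in $[-s_0,s_0]$, let $\Sigma_f(A,A')$ be the matrix with $(i,j)$ entry
$$
-\mathrm i\sum_kR_{ik}R_{jk}f'(A_{ik}+A'_{jk})
+\Big[\sum_kR_{ik}\{f(A_{ik}+A'_{jk})-f(A_{ik})\}\Big]\Big[\sum_kR_{jk}\{f(A_{ik}+A'_{jk})-f(A'_{jk})\}\Big].\tag{1}
$$
Call $w$ an *exponential vector with matrix $A$* if $w_i=p_ie^{\mathrm i(A\epsilon)_i}$, with $A$ real and deterministic and with deterministic $|p_i|=1$.

**Lemma 1 (Exact moments).** *Let $w,w'$ be exponential vectors whose matrices $A,A'$ have entries in $[-s_0,s_0]$. Put $\rho_i=(R\epsilon)_i-\sum_kR_{ik}\psi(A_{ik})$, and define $\rho'$ from $A'$ in the same way. Then*
$$
\mathrm E[w_i\rho_i]=0,\qquad \mathrm E[w_i\rho_i\,w'_j\rho'_j]=\Sigma_\psi(A,A')_{ij}\,\mathrm E[w_iw'_j].
$$

*Proof.* For $a\in[-2s_0,2s_0]^n$, the complex measure $e^{\mathrm ia^{\mathsf T}\epsilon}dP/\mathrm Ee^{\mathrm ia^{\mathsf T}\epsilon}$ is a product of measures of total mass one. Under it, $\epsilon_k$ has mean $\psi(a_k)$ and variance $-\mathrm i\psi'(a_k)$. For the first identity take $a_k=A_{ik}$. For the second take $a_k=A_{ik}+A'_{jk}$; then (1) is the covariance of $\rho_i$ and $\rho'_j$ plus the product of their means. ∎

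With $A=uH$, the lemma describes the drift of $F$. With $A=sI$, it gives under $H_0$
$$\mathrm E[(Ry)_le^{\mathrm ise_l}]=R_{ll}\,\psi(s)\,\mathrm Ee^{\mathrm ise_l},$$
whatever the random effects are. We therefore estimate $\psi$ and the drift by
$$
\hat a(s)=\frac1r\sum_lR_{ll}e^{\mathrm is\hat e_l},\qquad
\hat\psi(s)=\frac{\sum_l(Ry)_le^{\mathrm is\hat e_l}}{r\,\hat a(s)},\qquad
\hat d(u)=\frac1{\sqrt n}\sum_{i,k}R_{ik}e^{\mathrm iu\hat y_i}\hat\psi(u\hat H_{ik}).\tag{2}
$$

The error in $\hat\psi$ affects the test to first order. To account for it we use two processes, on $I_1=[-\lambda,\lambda]$ and $I_2=[-s_0,s_0]$. Put
$$
w_{1,i}(u,\theta)=e^{\mathrm iuy^S_i(\theta)},\quad A_1(u,\theta)=uH(\theta),\qquad
w_{2,i}(u,\theta)=e^{\mathrm iue_i(\theta)},\quad A_2(u,\theta)=uI,
$$
$$
\Psi_a(u,\theta)=n^{-1/2}\sum_iw_{a,i}\Big\{(Ry)_i-\sum_kR_{ik}\psi(A_{a,ik})\Big\},\qquad a=1,2 .
$$
Since $\hat\psi-\psi=\sqrt n\,\Psi_2(\cdot,\hat\theta)/(r\hat a)$ on $I_2$, we have the exact decomposition
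$$
F-\hat d=\Psi_1(\cdot,\hat\theta)-\hat{\mathcal L}\Psi_2(\cdot,\hat\theta),\qquad
\hat{\mathcal L}g(u)=\frac1r\sum_{i,k}R_{ik}e^{\mathrm iu\hat y_i}\,(g/\hat a)(u\hat H_{ik}).\tag{3}
$$
Lemma 1 suggests estimating $\mathrm E[\Psi_a(u)\Psi_b(v)]$ by
$$
\hat K_{ab}(u,v)=n^{-1}\,w_a(u,\hat\theta)^{\mathsf T}\,\Sigma_{\hat\psi}\{A_a(u,\hat\theta),A_b(v,\hat\theta)\}\,w_b(v,\hat\theta).\tag{4}
$$

Because $\Psi_a(-u)=\overline{\Psi_a(u)}$, this yields a symmetric real kernel for the real and imaginary parts of $(\Psi_1,\Psi_2)$. Let $\mathbb H^k$ be the Sobolev space of order $k$ for these four real functions. View $\hat K$ as a Hilbert–Schmidt operator on $\mathbb H^3$, and let $\hat K^+$ be obtained by setting its negative eigenvalues to zero. Draw a centred Gaussian pair $\zeta=(\zeta_1,\zeta_2)$ with covariance $\hat K^+$. It exists in $\mathbb H^2\subset C^1$, because the embedding $\mathbb H^3\to\mathbb H^2$ is Hilbert–Schmidt. The secondary process is
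$$
\hat W^\#=\mathcal J\hat d+\mathcal J(\zeta_1-\hat{\mathcal L}\zeta_2).\tag{5}
$$

### 2.4 Statistics and $p$-values

We use the Kolmogorov–Smirnov (KS) statistic $T(W)=\sup_t|W(t)|$ or the root Cramér–von Mises (CvM) statistic $T(W)=\{n^{-1}\sum_iW(\hat y_i)^2\}^{1/2}$.

**Algorithm 1.**

1. Fit the model and compute (2) and (4). Do not reject if $\hat a$ has a zero in $[-2s_0,2s_0]$.
2. Compute $T_0=T(\hat W-\mathcal J\hat d)$.
3. Draw $B$ secondary processes (5) and compute $T_b=T(\hat W_b^\#-\mathcal J\hat d)$.
4. Reject if $\hat p=\{1+\sum_{b=1}^B1(T_b\ge T_0)\}/(B+1)\le\alpha$.

Throughout, $B$ is fixed and $\alpha(B+1)\ge1$.

## 3 Random-effect orderings under an unknown error law

### 3.1 A common limit for primary and secondary paths

Below, $\|\cdot\|$ is the Euclidean or operator norm, $\Theta$ is a compact box, and no constant depends on $n$.

- **(C1)** The errors have mean zero, variance $\sigma^2>0$ and finite moments of all orders.
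- **(C2)** $r\ge cn$ and $\max_i\sum_k|R_{ik}|\le Cn^{1/2-\delta}$, for some $c>0$ and $0<\delta\le1/2$.
- **(C3)** For every derivative $\partial^\gamma$ in $\theta$, including $\gamma=0$, and every $j\ge1$, uniformly on $\Theta$,
$$\|\partial^\gamma H(\theta)\|\le C_\gamma,\qquad n^{-1}\sum_i\big\{|\partial^\gamma\mathrm Ey_i^S(\theta)|^j+|\partial^\gamma\mathrm Ee_i(\theta)|^j\big\}\le C_{\gamma,j}.$$
- **(C4)** $\hat\theta\in\Theta$ with probability tending to one, and $\hat\theta-\theta_n\to_p0$ for some deterministic $\theta_n\in\Theta$.
- **(C5)** $\lambda|H_{ik}(\theta)|\le s_0$ on $\Theta$, and $a_n(s)=r^{-1}\sum_lR_{ll}\mathrm Ee^{\mathrm ise_l(\theta_n)}$ satisfies $|a_n(s)|\ge c$ for $|s|\le2s_0$.

Since $|a_n|\le|\varphi|$, (C5) ensures that $\psi$ is defined and smooth on $[-2s_0,2s_0]$.

**Theorem 2 (Primary and secondary paths).** *Assume (C1)–(C5) and $\|R\mu\|=O(1)$. Every subsequence has a further subsequence along which, in $C_0(\mathbb R)$,*
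$$
\hat W-\mathcal J\hat d\ \Rightarrow\ G+h,\qquad \hat W^\#-\mathcal J\hat d\ \Rightarrow\ G\quad\text{given the data, in probability.}
$$
*Here $G$ is a centred Gaussian process and $h$ is the deterministic function in (12). Under $H_0$ we have $h=0$. The bounded-Lipschitz distance between the law of $\hat W-\mathcal J\hat d$ and the conditional law of $\hat W^\#-\mathcal J\hat d$ then tends to zero in probability along the whole sequence.*

The bound on $\|R\mu\|$ covers mean departures of size $n^{-1/2}$ per observation. For finitely many orderings and scales, one adds a process $\Psi_a$ for each and draws them together. The proof is unchanged and gives joint convergence, as needed for the minimum-$p$ rule.

**Corollary 3 (Level).** *Assume $H_0$ and (C1)–(C5). If no limit $G$ is identically zero, the KS test satisfies*
$$\Pr(\hat p\le\alpha)\to\lfloor\alpha(B+1)\rfloor/(B+1).$$
*The same holds for root CvM if $\int\operatorname{var}G\,dQ>0$ for every limit, where $Q$ is the corresponding limit of the empirical law of $\hat y$. No limit $G$ is zero if, at $\theta_n$,*
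$$
\liminf_n\frac1n\sum_{j<k<l}N_{jkl}^2>0,\qquad N_{jkl}=\sum_i(H_{ij}H_{ik}R_{il}+H_{ij}H_{il}R_{ik}+H_{ik}H_{il}R_{ij}).\tag{6}
$$

If the conditions hold for almost every realisation of the random effects, the level holds unconditionally as well.

### 3.2 Designs in which the conditions hold

**The projection.** The row-sum bound in (C2) keeps single errors from dominating a path. It excludes only extreme cases, since the row sums never exceed $\sqrt n$.

For example, consider any crossing of factors, with intercepts or slopes, in which the group sizes and the rows of $X$ are bounded. Let $R_Z$ project off $Z$ alone. Suppose that the nonzero eigenvalues of $Z^{\mathsf T}Z$ lie in $[c,C]$ and that those of $n^{-1}X^{\mathsf T}R_ZX$ are at least $c$. Then $(I-ZZ^{\mathsf T}/C)^j$ is within $(1-c/C)^j$ of $R_Z$ in norm. It has at most $b^j$ nonzero entries per row, for some constant $b\ge2$. The absolute row sums of $R_Z$ are therefore at most $b^{j/2}+(1-c/C)^j\sqrt n$, and $j=\lfloor\log n/(2\log b)\rfloor$ gives the required bound. Row $i$ of $R_Z-R$ has absolute sum at most $c^{-1/2}\|(R_ZX)_{i\cdot}\|$, which obeys the same bound. Such a design can be sparse and connected, with no independent units.

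**The ordering.** Let the $D_l$ be positive definite on $\Theta$. When $S$ contains all factors, the norm bounds in (C3) hold *in every design*. Indeed $H=I-V^{-1}$, $V\succeq I$, and $V^{-1/2}(\partial^\gamma V)V^{-1/2}$ is bounded. They also hold for any $S$ if the $\|Z_l\|$ are bounded for all factors inside $S$, or for all factors outside it. The second part of (C3) is a moment condition on the ordering values. In (C4), $\theta_n$ need not be a true value and may depend on the realised effects.

**The scale.** The function $a_n$ is the characteristic function of a law whose variance is at most a constant $\tau^2$. Hence $|a_n(s)|\ge1-s^2\tau^2/2$, and $s_0=1/(2\tau)$ always works. So *every error law* in (C1) admits an interval of scales that does not shrink with $n$. Every fixed scale is admissible if $\max_{i,k}|H_{ik}|\to0$, or if $a_n$ converges to a characteristic function without zeros. The user can check (C5) by plotting $|\hat a|$.

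**Three visits.** Let each subject be seen at $x=(-1,0,1)$. Fit a fixed line and a random line, and order by the full prediction. Suppose the subject effects are iid with all moments finite and a nonsingular covariance. The ML and REML estimates are then consistent, being smooth functions of sample moments near the limit, and (C2)–(C4) hold almost surely. Within a subject,
$$R=cc^{\mathsf T},\quad c=(1,-2,1)^{\mathsf T}/\sqrt6,\qquad H_{ik}=z_i^{\mathsf T}Mz_k,\quad z_i=(1,x_i)^{\mathsf T},$$
with $M$ positive definite. Direct calculation gives $N_{123}=\frac23M_{22}^2$, so (6) holds.

## 4 Comparison with Gaussian draws

*Gaussian draws* replace $Ry/\tilde\sigma$ by $R\xi$ with $\xi\sim N(0,I)$. *Rotations* also rescale $R\xi$ to length $\sqrt r$. A non-Gaussian law with all moments finite has a nonzero cumulant of order at least three, because the normal law is determined by its moments. Let $\kappa_m$ be the first such cumulant.

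**Proposition 4 (Failure of Gaussian calibration).** *Assume $H_0$, (C1)–(C4), non-Gaussian errors and*
$$
\liminf_n\ n^{-1}\Big|\sum_{i,k}R_{ik}H_{ik}(\theta_n)^{m-1}\Big|>0.\tag{7}
$$
*Take any fixed weight $x\mapsto\Pr(\eta\ge x)$, where $\eta$ is a real random variable. This includes the indicator and quintic weights of Peterlin (2026a). Then the KS test based on Gaussian draws or rotations rejects with probability tending to one.*

In the three-visit design each subject contributes $\|\sum_ic_i(M^{1/2}z_i)^{\otimes(m-1)}\|^2$ to the sum in (7). This is positive for every $m\ge3$, since $\sum_ic_ix_i^2\neq0$. Gaussian calibration thus fails there under every non-Gaussian law in (C1), whereas Corollary 3 applies to all of them.

**Proposition 5 (No loss with few effects).** *Under the conditions of Theorem 2, let the errors be Gaussian and $\operatorname{rank}Z=o(n)$. Then $\sup_t|\mathcal J\hat d(t)|\to_p0$, and $G$ is also the conditional limit of $\tilde\sigma$ times the secondary process from Gaussian draws. For nondegenerate limits and the same weight, the two tests have the same limiting power whenever $\|R\mu\|=O(1)$.*

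## 5 What the tests detect

Put $\bar e=r^{-1}\sum_lR_{ll}\hat e_l$ and $\hat\kappa_3=r^{-1}\sum_l(Ry)_l(\hat e_l-\bar e)^2$. Expanding (2) and using $R\hat H^{\mathsf T}=0$ gives $(F-\hat d)''(0)=-\sqrt n\,t_n$, where
$$
t_n=\frac1n\Big\{\sum_i\hat y_i^2(Ry)_i-\hat\kappa_3\sum_{i,k}R_{ik}\hat H_{ik}^2\Big\}.
$$
This is the numerator of Tukey's statistic with a correction for skewness. The next result assumes no model for the data.

**Proposition 6 (Consistency).** *Suppose that $r\ge cn$ and that $\|\hat H\|$ and all empirical moments of $\hat y$ and $\hat e$ are $O_p(1)$. Suppose also that, with probability tending to one, $\lambda|\hat H_{ik}|\le s_0$ and $|\hat a|\ge c$ on $[-2s_0,2s_0]$. The KS test rejects with probability tending to one in each of the following cases:*

*(a) $1/t_n=O_p(1)$;*

*(b) $\operatorname{rank}Z=o(n)$ and $\sqrt n/\sup_t|\hat W(t)|=O_p(1)$.*

By (a), an alternative with $\hat\kappa_3\to_p0$ keeps its whole Tukey signal, even in small groups. By (b), the correction keeps every signal of order $\sqrt n$ when the effects are few.

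## 6 Discussion

The proof of Theorem 2 uses the design only through $R$ and $H$. Taking $H=I-R$ and $e=y$ therefore calibrates the plot of least-squares residuals against fitted values when the number of regressors is a fixed fraction of $n$. Two-way fixed-effects models are one instance.

A common error law is what makes the drift estimable in small groups. In the three-visit design, suppose that a function $f$ of one subject's responses has mean zero for all $\mu\perp c$ and all independent centred errors with finite support. Letting one error have a two-point law and the others vanish shows that $f(y)/c^{\mathsf T}y$ is constant along each line parallel to an axis. Hence $f$ is a multiple of $c^{\mathsf T}y$. Without a common law, no unbiased within-subject statistic can use the ordering.

The results have limits. They do not calibrate indicator or quintic weights, whose Fourier transforms have unbounded support. We have not tried to minimise the number of error moments. Evaluating (4) directly takes $O(n^3)$ operations per pair of frequencies in a dense design, and we have not studied finite-sample accuracy by simulation.

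## Appendix: Proofs

### A.1 Operator-norm bounds

Write $\circ$ for the entrywise product. If $|Q_{ik}|\le|P_{ik}||P'_{ik}|$, the Cauchy–Schwarz inequality bounds every absolute row and column sum of $Q$ by $\|P\|\|P'\|$. Schur's test then gives
$$\|Q\|\le\|P\|\,\|P'\|.\tag{8}$$
For real $A$ put $\mathcal E(A)=(e^{\mathrm iA_{ik}}-1)_{ik}$ and $\mathcal R(A)=R+R\circ\mathcal E(A)$. Since $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$, (8) yields
$$\|\mathcal E(A)\|\le\|A\|+\|A\|^2/2,\qquad\|\mathcal R(A)\|\le1+\|\mathcal E(A)\|.\tag{9}$$

**Lemma 7.** *Let $A,A'$ have entries in $[-s_0,s_0]$ and depend smoothly on a parameter, with derivatives of orders $0,\dots,q$ bounded in norm. If $f,g$ are bounded in $C^{q+7}[-2s_0,2s_0]$, then for $|\gamma|\le q$*
$$\|\partial^\gamma\{\Sigma_f(A,A')-\Sigma_g(A,A')\}\|\le C\|f-g\|_{C^{q+7}}.$$
*In particular, taking $g=0$ shows that $\|\partial^\gamma\Sigma_f\|$ is bounded.*

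*Proof.* Extend $f$ to a compactly supported function by a bounded linear extension operator. Then $f(x)=\int e^{\mathrm i\omega x}\tilde f(\omega)\,d\omega$, with $\tilde f$ linear in $f$ and $|\tilde f(\omega)|\le C\|f\|_{C^{q+7}}(1+|\omega|)^{-q-7}$. The exponentials in (1) factorise, so
$$
\Sigma_f=\int\omega\,\mathcal R(\omega A)\mathcal R(\omega A')^{\mathsf T}\tilde f\,d\omega
+\Big\{\int\mathcal R(\omega A)\mathcal E(\omega A')^{\mathsf T}\tilde f\,d\omega\Big\}\circ\Big\{\int\mathcal E(\omega A)\mathcal R(\omega A')^{\mathsf T}\tilde f\,d\omega\Big\}.
$$
A derivative of order $j\ge1$ of $\mathcal E(\omega A)$ is a finite sum of terms $(\mathrm i\omega)^l\{P+P\circ\mathcal E(\omega A)\}$. Here $1\le l\le j$, and $P$ is an entrywise product of $l$ derivatives of $A$. By (8) and (9), derivatives of order $j\ge0$ of $\mathcal E(\omega A)$ and $\mathcal R(\omega A)$ have norm at most $C(1+|\omega|)^{j+2}$.

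Each of the three integrals is thus linear in $f$, with derivatives up to order $q$ of norm at most $C\|f\|_{C^{q+7}}$. Apply (8) to the entrywise product. ∎

### A.2 Concentration and asymptotic normality

Write $\Xi\prec b_n$ if $\|\Xi\|_{L^p}\le n^{o(1)}b_n$ for every $p$. This relation is preserved by products, and by maxima of $n$ variables that satisfy it uniformly. Let $\epsilon'$ be an independent copy of $\epsilon$. By (C1) and Rosenthal's inequality,
$$m_*=1+\max_k\{|\epsilon_k|+|\epsilon'_k|+|(R\epsilon)_k|\}\prec1 .$$

For a scalar or vector $x=x(\epsilon)$, let $\nabla x$ be the matrix whose $j$th column is the change in $x$ when $\epsilon_j$ is replaced by $\epsilon'_j$. For scalar $f$ and $p\ge2$, Theorem 2 of Boucheron et al. (2005) and Jensen's inequality give
$$\|f-\mathrm Ef\|_{L^p}\le C_p\big\|\,\|\nabla f\|\,\big\|_{L^p}.$$
The $j$th change in $x^{\mathsf T}x'$ is $(\nabla x)_j^{\mathsf T}x'+x^{\mathsf T}(\nabla x')_j+(\nabla x)_j^{\mathsf T}(\nabla x')_j$. With $\|\cdot\|_F$ the Frobenius norm, it follows that
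$$
\|x\|,\|x'\|,\|\nabla x\|_F\prec\sqrt n\ \text{ and }\ \|\nabla x\|,\|\nabla x'\|\prec\ell
\quad\Longrightarrow\quad x^{\mathsf T}x'-\mathrm Ex^{\mathsf T}x'\prec\ell\sqrt n.\tag{10}
$$

**Lemma 8.** *Let $w,w'$ be exponential vectors whose matrices have bounded norm. Let $x$ be $w$ or $w\circ(R\epsilon-q)$, with $q$ deterministic and bounded entrywise. Then $\|\nabla x\|\prec1$. For a deterministic vector $z$ and a deterministic matrix $P$ of bounded norm,*
$$z^{\mathsf T}(x-\mathrm Ex)\prec\|z\|,\qquad w^{\mathsf T}Pw'-\mathrm Ew^{\mathsf T}Pw'\prec\sqrt n.$$

*Proof.* Let $A$ be the matrix of $w$ and $\Lambda=\operatorname{diag}(\epsilon'-\epsilon)$. Then $\nabla w=\operatorname{diag}(w)\mathcal E(A\Lambda)$. For the second choice of $x$,
$$\nabla x=\operatorname{diag}(x)\,\mathcal E(A\Lambda)+\operatorname{diag}(w)\,\mathcal R(A\Lambda)\,\Lambda .$$
By (9), both norms are at most $Cm_*^3$. The moment inequality and (10) give the remaining claims. ∎

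**Lemma 9.** *Assume (C1) and (C2). Let $Y$ be a fixed real linear combination of the real and imaginary parts of finitely many variables $n^{-1/2}w^{\mathsf T}\rho$ as in Lemma 1, whose matrices have bounded norm. Then $v_n=\mathrm EY^2$ is bounded, and $\mathrm Ee^{\mathrm itY}-e^{-t^2v_n/2}\to0$ for every $t$.*

*Proof.* Lemmas 1 and 7 bound $v_n$. Consider one variable $w^{\mathsf T}\rho$. It equals $\sum_kU_k$, where
$$U_k=\sum_iR_{ik}\{\epsilon_k-\psi(A_{ik})\}w_i .$$
By the definition of $\psi$, $U_k$ has mean zero given all errors other than $\epsilon_k$. Setting $\epsilon_k$ to zero decreases $w^{\mathsf T}\rho$ by
$$\Delta_k=\sum_i(1-e^{-\mathrm iA_{ik}\epsilon_k})\,w_i\rho_i+\sum_i\epsilon_kR_{ik}e^{-\mathrm iA_{ik}\epsilon_k}\,w_i .$$

The vector $U$ and both parts of $\Delta$ have the form
$$
g_k=\sum_ib_{ik}(\epsilon_k)x_i,\qquad |b_{ik}(t)-tP_{ik}|\le C(1+t^2)Q_{ik}.
$$
Here $(x,P)$ is $(w,R)$ or $(w\circ\rho,\mathrm iA)$, and $Q_{ik}=|R_{ik}A_{ik}|+A_{ik}^2$ has bounded row and column sums. We used $|\psi(s)|\le C|s|$, which also shows that $\rho-R\epsilon$ has bounded entries.

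Put $\ell=n^{1/2-\delta}$. In both cases $\max_k|(P^{\mathsf T}x)_k|\prec\ell$. In the first case this follows from (C2). In the second it follows from Lemma 8, because $\mathrm E[w\circ\rho]=0$ and the columns of $A$ have bounded norm.

The matrix $\mathcal B=(b_{ik}(\epsilon_k))_{ik}$ has norm at most $Cm_*^2$. Moreover, $\nabla g$ is $\mathcal B^{\mathsf T}\nabla x$ plus a diagonal matrix. Its $j$th diagonal entry is $\sum_i\{b_{ij}(\epsilon_j')-b_{ij}(\epsilon_j)\}\{x_i+(\nabla x)_{ij}\}$, of modulus at most $Cm_*^4\{1+|(P^{\mathsf T}x)_j|\}$. Consequently
$$\|g\|,\ \|\nabla g\|_F\prec\sqrt n,\qquad\max_k|g_k|,\ \|\nabla g\|\prec\ell .$$

These bounds pass to linear combinations. So let $U$ and $\Delta$ now be the real vectors belonging to $\sqrt n\,Y$, and put $\Gamma=n^{-1}U^{\mathsf T}\Delta$. By (10), $\Gamma-\mathrm E\Gamma\prec n^{-\delta}$. Since $Y-\Delta_k/\sqrt n$ does not involve $\epsilon_k$, we have $\mathrm E\Gamma=v_n$. For the same reason, $\phi(t)=\mathrm Ee^{\mathrm itY}$ satisfies
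$$
\phi'(t)=\frac{\mathrm i}{\sqrt n}\sum_k\mathrm E\big[U_ke^{\mathrm itY}(1-e^{-\mathrm it\Delta_k/\sqrt n})\big]
=-t\,\mathrm E[\Gamma e^{\mathrm itY}]+O\big(t^2n^{-3/2}\,\mathrm E[\max_k|U_k|\,\|\Delta\|^2]\big).
$$
The remainder is at most $t^2n^{-\delta+o(1)}$. Thus $\phi'(t)=-tv_n\phi(t)+o(1)$ uniformly on compact sets, and integration finishes the proof. ∎

### A.3 Proof of Theorem 2

Each $(\partial^\gamma H\epsilon)_i$ has bounded moments, because the rows of $\partial^\gamma H$ have bounded norm. By (C3) and Sobolev's inequality on $\Theta$, for all $\gamma$ and $j$,
$$
n^{-1}\sum_i\mathrm E\sup_\theta\big\{|\partial^\gamma y_i^S|^j+|\partial^\gamma e_i|^j\big\}\le C,\qquad\text{so}\qquad
\mathrm E\sup_{u,\theta}\|\partial^\gamma w_a\|^2\le Cn.\tag{11}
$$
In the second bound, derivatives in $u$ are included.

We repeatedly use the following consequence of the Arzelà–Ascoli theorem.

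$(*)$ Random functions on a box that are bounded in probability in $C^{q+1}$, and tend to zero in probability pointwise, tend to zero in probability in $C^q$.

By a diagonal argument, we may assume that $\theta_n\to\theta_*$ and that each deterministic sequence below that is bounded in every $C^q$ converges in every $C^q$.

*Step 1: the processes $\Psi_a$.* Write $\Psi_a=\Psi_a^0+n^{-1/2}w_a^{\mathsf T}R\mu$, so that $\Psi_a^0$ has $R\epsilon$ in place of $Ry$. For fixed $(u,\theta)$, $w_a$ is an exponential vector with matrix $A_a$. By Lemma 1, $\Psi^0$ is centred, with kernel
$$K_{n,ab}=n^{-1}\mathrm E\big[w_a^{\mathsf T}\Sigma_\psi(A_a,A_b)w_b\big],$$
where the two factors may have different arguments $(u,\theta)$.

By Lemma 7 and (11), $K_n$ is bounded in every $C^q$. The second moments of the derivatives of $\Psi^0$ are derivatives of $K_n$. So $\Psi^0$ is bounded in mean square in every Sobolev norm, and is tight in every $C^q$. Lemma 9 identifies its finite-dimensional limits as centred Gaussian.

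The term $n^{-1/2}w_a^{\mathsf T}R\mu$ is bounded in every $C^q$ by (11). By Lemma 8 and $(*)$, it differs from its mean by $o_p(1)$ in every $C^q$. Now (C4) gives, in $C^1$,
$$(\Psi_1,\Psi_2)(\cdot,\hat\theta)\Rightarrow(G_1+h_1,\,G_2+h_2).$$
Here $(G_1,G_2)$ is centred Gaussian with kernel $K$, the limit of $K_n$ at $\theta_*$, and $h_a=\lim n^{-1/2}\,\mathrm E[w_a(\cdot,\theta_n)]^{\mathsf T}R\mu$.

*Step 2: the estimator $\hat\psi$.* For $|s|\le2s_0$ and $\theta\in\Theta$, consider
$$r^{-1}\sum_lR_{ll}e^{\mathrm ise_l(\theta)}\qquad\text{and}\qquad r^{-1}\sum_l(Ry)_le^{\mathrm ise_l(\theta)}.$$
Both are bounded in probability in every $C^q$ by (11), and both concentrate pointwise by Lemma 8. The mean of the second is $\psi(s)$ times the mean of the first, plus $O(n^{-1/2})$. By $(*)$, (C4) and (C5), $\hat a\to_p a=\lim a_n$ and $\hat\psi\to_p\psi$ in every $C^q[-2s_0,2s_0]$.

*Step 3: the operator $\hat{\mathcal L}$.* Define
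$$\mathcal M_\theta g(u)=r^{-1}\sum_{i,k}R_{ik}e^{\mathrm iuy_i^S(\theta)}g(uH_{ik}(\theta)),$$
so that $\hat{\mathcal L}g=\mathcal M_{\hat\theta}(g/\hat a)$. Since $R\mathbf 1=0$, we may replace $g$ by $g-g(0)$.

For $q\ge1$, the derivatives up to order $q$ of $g(uH_{ik})-g(0)$ are at most $C\|g\|_{C^q}\sum_{|\gamma|\le q}|\partial^\gamma H_{ik}|$. Also $\sum_k|R_{ik}||\partial^\gamma H_{ik}|\le C$. With (11), this gives
$$\|\mathcal Mg\|_{C^q(I_1\times\Theta)}\le\Xi_q\|g\|_{C^q},$$
where $\Xi_q$ does not depend on $g$ and has bounded mean.

For a fixed polynomial $g$, $\mathcal M_\theta g(u)=z^{\mathsf T}w_1$ with deterministic $\|z\|=O(n^{-1/2})$. By Lemma 8, $(*)$ and (C4), $\mathcal M_{\hat\theta}g$ converges in probability in $C^1$ to $\lim\mathrm E\mathcal M_{\theta_n}g$. Polynomials are dense in $C^1$, so this limit extends to a bounded operator $\mathcal M$. Put $\mathcal Lg=\mathcal M(g/a)$. Covering compact sets by finite nets shows that $(\hat{\mathcal L}-\mathcal L)g_n\to_p0$ in $C^1$ for every tight sequence $g_n$, whether or not it depends on the data.

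By (3) and Step 1, $\hat W-\mathcal J\hat d\Rightarrow G+h$, where
$$G=\mathcal J(G_1-\mathcal LG_2),\qquad h=\mathcal J(h_1-\mathcal Lh_2).\tag{12}$$
Under $H_0$, $h_1=h_2=0$.

*Step 4: the covariance.* The function $n^{-1}w_a^{\mathsf T}\Sigma_\psi(A_a,A_b)w_b$ has mean $K_{n,ab}$. It concentrates pointwise by Lemmas 7 and 8, and it is bounded in probability in every $C^q$ by Lemma 7 and (11). By $(*)$ and (C4), its value at $\hat\theta$ tends to $K_{ab}$ in $C^6$. Replacing $\psi$ by $\hat\psi$ changes it by $o_p(1)$ in $C^6$, by Lemma 7 and Step 2. Hence $\hat K\to_pK$ in the Hilbert–Schmidt norm of operators on $\mathbb H^3$.

Taking the positive part is the metric projection onto the cone of positive operators, and this cone contains $K$. So $\hat K^+\to_pK$ as well.

*Step 5: the secondary paths.* Let $\iota:\mathbb H^3\to\mathbb H^2$ be the embedding, and let $\xi$ be Gaussian white noise on $\mathbb H^3$, independent of the data. Realise $\zeta=\iota(\hat K^+)^{1/2}\xi$ and put $\zeta^0=\iota K^{1/2}\xi$. Positive operators satisfy $\|P^{1/2}-P'^{1/2}\|^2\le\|P-P'\|$, so
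$$\mathrm E\big[\|\zeta-\zeta^0\|_{\mathbb H^2}^2\mid y\big]\le\|\iota\|_{\rm HS}^2\,\|\hat K^+-K\|\to_p0 .$$
By Step 3, $\hat W^\#-\mathcal J\hat d=\mathcal J(\zeta_1^0-\mathcal L\zeta_2^0)+o_p(1)$. The leading term is a copy of $G$ that is independent of the data. This proves the conditional convergence.

Every subsequence has such a further subsequence, which proves the last assertion. ∎

### A.4 Proof of Corollary 3

By Step 5, the centred primary path and the $B$ centred secondary paths converge jointly to independent copies of $G$. The empirical law of $\hat y$ is tight by (11), and its characteristic function concentrates by Lemma 8 and $(*)$. Along a further subsequence it therefore converges in probability to a deterministic $Q$.

The $B+1$ statistics thus converge to iid copies of a continuous seminorm of $G$. The law of such a seminorm can have an atom only at the left end of its support (Tsirelson 1975). That end is zero, and it carries no mass unless the seminorm vanishes almost surely. Ties therefore have probability zero in the limit, and the rank of $T_0$ is asymptotically uniform.

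For the last claim put $\mathcal L_ng=(\mathrm E\mathcal M_{\theta_n})(g/a_n)$ and $Y_n=\Psi_1^0-\mathcal L_n\Psi_2^0$ at $\theta_n$. By Steps 1 and 3, the kernel of $Y_n$ is bounded in every $C^q$ and converges to that of $G_1-\mathcal LG_2$. If $G=0$, injectivity of $\mathcal J$ makes the limiting kernel zero, so $\mathrm E|Y_n''(0)|^2\to0$.

However, $\Psi_2^0$ is a sum of functions of at most two errors. The third-order Hoeffding component of $Y_n''(0)$ is therefore that of $-n^{-1/2}\sum_i(y_i^S)^2(R\epsilon)_i$, namely
$$-2n^{-1/2}\sum_{j<k<l}N_{jkl}\,\epsilon_j\epsilon_k\epsilon_l .$$
Its variance is $4\sigma^6n^{-1}\sum_{j<k<l}N_{jkl}^2$, which contradicts (6). ∎

### A.5 Proofs of Propositions 4–6

*Proof of Proposition 4.* Choose an auxiliary $\lambda$ small enough for (C5). Put $\nu_n=n^{-1}\sum_i(Ry)_i\delta_{\hat y_i}$ and $q_i(u)=\sum_kR_{ik}\psi(u\hat H_{ik})$. Then
$$\int e^{\mathrm iux}\,d\nu_n=n^{-1/2}\Psi_1(u,\hat\theta)+n^{-1}\sum_ie^{\mathrm iu\hat y_i}q_i(u).$$
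By Step 1, the first term is $o_p(1)$ in $C^{m-1}$. We have
$$\psi(s)=\mathrm i\sigma^2s+\kappa_m\frac{(\mathrm is)^{m-1}}{(m-1)!}+O(s^m),$$
and the linear term drops out of $q_i$ because $R\hat H^{\mathsf T}=0$. Differentiating $m-1$ times at zero and using (C3) and (C4) gives
$$\int x^{m-1}d\nu_n=\kappa_m\,n^{-1}\sum_{i,k}R_{ik}H_{ik}(\theta_n)^{m-1}+o_p(1).$$
By (7), this stays away from zero. Also $\int(1+|x|^m)\,d|\nu_n|=O_p(1)$ by (11).

Consider the signed measures with $\int(1+|x|^m)\,d|\nu|\le C$ and $|\int x^{m-1}d\nu|\ge c$. On this set, $\sup_t|\int\Pr(\eta\ge x-t)\,d\nu(x)|$ is bounded below by a positive constant. Otherwise a weak limit $\nu$ would have a nonzero moment of order $m-1$, while its convolution with the law of $-\eta$ would vanish. Its Fourier transform would then vanish near zero, a contradiction. So the primary KS statistic is at least of order $\sqrt n$ in probability, and $\tilde\sigma=O_p(1)$.

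For Gaussian draws, each weight vector is an average of indicator vectors along the ordering, and $R\xi=\mathrm E[\xi\mid R\xi]$. The inequalities of Jensen and Doob bound the conditional mean of the secondary KS statistic by 2. A rotation multiplies that statistic by $\sqrt r/\|R\xi\|\to_p1$. ∎

*Proof of Proposition 5.* Here $\psi(s)=\mathrm i\sigma^2s$. Since $RH^{\mathsf T}=0$, we have $\Psi_1(\cdot,\hat\theta)=F$ and $\Sigma_\psi(A_1,A_1)=\sigma^2R$. Moreover,
$$
n^{-1}\sum_i(1+|\hat y_i|)\sum_k|R_{ik}\hat H_{ik}|\le O_p(n^{-1/2})\,\|\hat H\|_F=o_p(1),\tag{13}
$$
because $\|\hat H\|_F^2\le\|\hat H\|^2\operatorname{rank}Z$. Hence $\hat{\mathcal L}\to_p0$ in operator norm on $C^1$, and $\hat d=\hat{\mathcal L}\Psi_2\to_p0$ by (3).

It follows that $G=\mathcal JG_1$, where $G_1$ has kernel $\lim\sigma^2n^{-1}\mathrm E[w_1(u)^{\mathsf T}Rw_1(v)]$. Gaussian draws have conditional kernel $n^{-1}w_1(u,\hat\theta)^{\mathsf T}Rw_1(v,\hat\theta)$. Steps 4 and 5 apply with $R$ in place of $\Sigma_\psi$, and $\tilde\sigma^2=-\mathrm i\hat\psi'(0)\to_p\sigma^2$. ∎

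*Proof of Proposition 6.* Since $Ry=R\hat e$, the assumptions make $\hat\psi$ and $1/\hat a$ bounded in probability in every $C^q$. Lemma 7 then bounds $\hat K$, and the estimate in Step 3 bounds $\hat{\mathcal L}$. Hence each $T_b$ with $b\ge1$ is $O_p(1)$.

In case (a), $f_n=n^{-1/2}(F-\hat d)$ is bounded in probability in $C^3$, and $f_n''(0)=-t_n$. Consider the functions with $\|f\|_{C^3}\le C$, $f(0)=0$, $f(-u)=\overline{f(u)}$ and $|f''(0)|\ge c$. They form a relatively compact set in $C^2$, and $\mathcal J$ does not vanish on its closure. So $T_0$ is at least of order $\sqrt n$ in probability.

In case (b), (13) gives $n^{-1/2}\hat d\to_p0$ in $C^1$, and the same conclusion follows. ∎
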